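\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\Et{\widetilde{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\T{{\mathbb T}}
\def\cE{{\mathcal E}}
\def\cC{{\mathcal C}}
\def\dd{\,{\rm d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Deviations of suprema of Gaussian Dirichlet polynomials]{Moderate and large deviations of suprema of Gaussian Dirichlet polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_N$ be the supremum over $t\in\R$ of
$$\sum_{n\le N}\big(g_n\cos(t\log n)+g'_n\sin(t\log n)\big),$$
where the coefficients are independent $\mathcal N(0,1)$ variables. The polynomial has variance $N$ at each point. We show that the deviations of $M_N$ are governed by the smaller scale $s_N=\sqrt{N/\log N}$, and that the two tails differ. For an explicit constant $\sigma$,
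$$\log\P\{M_N\le \E M_N-xs_N\}\sim-\frac{x^2}{2\sigma^2},\qquad (\log N)^{52}\le x=o(s_N),$$
whereas
$$\log\P\{M_N\ge \E M_N+xs_N\}\asymp-\frac{x^2}{\log x},\qquad (\log N)^2\le x\le\sqrt N.$$
We find the exact rate function of the lower tail at the Hal\'asz--Queff\'elec scale $N/\log N$, and we prove that $\Var M_N$ lies between constant multiples of $N/\log N$ and $N\log\log N/\log N$. The main step is that the integers with two large prime factors contribute almost nothing to the fluctuations once the other coefficients are averaged out. It rests on a trace norm version of Gebelein's inequality.
\end{abstract}
\maketitle

\section{Introduction-Results}

Let $g_n,g'_n$, $n\ge1$, be independent $\mathcal N(0,1)$ random variables, and put $\gamma_n=g_n+ig'_n$. Our object is the almost periodic Gaussian polynomial
$$X_N(t)=\sum_{n\le N}\big(g_n\cos(t\log n)+g'_n\sin(t\log n)\big)=\Re\sum_{n\le N}\gamma_nn^{-it},$$
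together with its supremum $M_N=\sup_{t\in\R}X_N(t)$. By the theorem of Hal\'asz and Queff\'elec \cite{Q}, usually stated for random signs, $\E M_N$ has order $N/\log N$. Lifshits and Weber \cite{LW} proved this by Gaussian comparison, and it is extended to smooth integers and to various weights in \cite{LW,W0}.

In \cite{W1}, Weber obtains bounds $\P\{\sup X\le\Theta\}\le e^{-\Upsilon}$ for trigonometric polynomials, and points out that he knows of no such result for Dirichlet polynomials on the whole line. His sequel \cite{W2} treats sums over primes on bounded intervals. We ask a finer question.
\smallskip

{\it On which scale does $M_N$ deviate from its mean, and are its two tails Gaussian on that scale?}
\smallskip

Put $s_N=\sqrt{N/\log N}$. Since $\E X_N(t)^2=N$, Gaussian concentration gives
\begin{equation}\label{general}
\Var M_N\le N,\qquad \P\{\pm(M_N-\E M_N)\ge xs_N\}\le e^{-x^2/(2\log N)}.
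\end{equation}
We know of no sharper estimate in the literature.

\subsection{The lower tail.} Introduce the mean moduli
$$W_k=\lim_{T\to\infty}\frac1T\int_0^T\Big|\sum_{m\le k}\gamma_mm^{-it}\Big|\dd t,\qquad \E W_k=\sqrt{\pi k/2},$$
the constants
$$\kappa=\sum_{k\ge1}\frac{\E W_k}{k(k+1)}=2.331\ldots,\qquad \sigma^2=\sum_{k\ge1}\frac{\Var W_k}{k(k+1)}\in\Big[1-\frac\pi4,1\Big],$$
and the functions
$$\Lambda(s)=\sum_{k\ge1}\frac{\log\E e^{-s(W_k-\E W_k)}}{k(k+1)},\qquad I(u)=\sup_{s\ge0}\big(su-\Lambda(s)\big).$$
The function $I$ is positive, finite and continuous on $(0,\kappa)$. An elementary step of the proof, which locates the range of levels, is that $\E M_N\sim\kappa s_N^2$.

\begin{theorem}\label{lower} Fix $\varepsilon>0$. As $N\to\infty$, uniformly for $(\log N)^{52}\le x\le(\kappa-\varepsilon)s_N$,
$$\log\P\{M_N\le\E M_N-xs_N\}\sim-s_N^2\,I(x/s_N).$$
In particular:

{\rm(i)} If $(\log N)^{52}\le x=o(s_N)$, this is equivalent to $-x^2/(2\sigma^2)$.

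{\rm(ii)} For each fixed $0<\theta<\kappa$,
$$\P\Big\{\sup_{t\in\R}X_N(t)\le\frac{\theta N}{\log N}\Big\}=\exp\Big\{-\big(I(\kappa-\theta)+o(1)\big)\frac N{\log N}\Big\}.$$
\end{theorem}

So the exponent in \eqref{general} is too small by a factor of order $\log N$ throughout this range.

\subsection{The upper tail and the variance.} The upper tail is not Gaussian.

\begin{theorem}\label{upper} There are absolute constants $c,C>0$ such that, for $N$ large and $(\log N)^2\le x\le\sqrt N$,
$$e^{-Cx^2/\log x}\le\P\{M_N\ge\E M_N+xs_N\}\le e^{-cx^2/\log x}.$$
\end{theorem}

\begin{theorem}\label{var} As $N\to\infty$,
$$(\sigma^2-o(1))\frac N{\log N}\le\Var M_N\le C\,\frac{N\log\log N}{\log N}.$$
\end{theorem}

\subsection{A concentration criterion.} Given $Y\ge3$, call a prime {\it large} if it exceeds $Y$, and let $\omega(n)$ be the number of distinct large primes dividing $n$. Put
$$\cE=\{n\le N:\ \omega(n)\ge2,\ q^2\nmid n\hbox{ for every large prime }q\}.$$
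We regard $\C^{\cE}$ as a real Euclidean space. Let $\cC\subset\C^\cE$ be the convex hull of the restrictions to $\cE$ of the completely multiplicative functions of modulus at most $1$. A Lipschitz function $F:\C^\cE\to\R$ is called {\it admissible} if $\nabla F\in\cC$ almost everywhere and if, for each large prime $q$, $F$ is unchanged when all the coordinates indexed by multiples of $q$ change sign.

\begin{theorem}\label{key} Let $N$ be large, $\lambda\in\R$ and $Y\ge(\log N)^{100}(1+\lambda^2N)$. Then every admissible $F$, evaluated at $(\gamma_n)_{n\in\cE}$, satisfies
$$\log\E e^{\lambda(F-\E F)}\le C\lambda^2\frac N{\log^2N}.$$
In particular $\Var F\le CN/\log^2N$ if $Y\ge2(\log N)^{100}$.
\end{theorem}

{\bf Discussion.} The set $\cE$ contains all but $O(N\log Y/\log N)$ of the integers up to $N$, and Theorem \ref{key} lets us replace the variance $N$ in \eqref{general} by the number of these exceptions. The asymmetry of the tails comes from the small primes. To make $M_N$ large it suffices to raise the polynomial for {\it one} choice of their phases, and this produces the factor $\log x$. To make $M_N$ small it must be lowered for {\it every} choice, and averaging over the phases removes that factor.

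Separating the largest primes is the method of \cite{Q,LW}. By itself it leaves errors much larger than $s_N$. Theorem \ref{var} says that $M_N$ is superconcentrated in the sense of Chatterjee \cite{Cha}, and we follow him in studying the gradient at two correlated points. Links between superconcentration and tail bounds are found in \cite{DEZ,PV,Che}. For the Sherrington--Kirkpatrick model, which also has sign symmetries, Aronow and Lopatto \cite{AL} obtain fluctuation bounds from a quantitative Parisi formula. We have no such formula here, and use Lemma \ref{geb} instead.

We do not determine whether the factor $\log\log N$ in Theorem \ref{var} can be removed. The exponents $52$ and $100$ have not been optimized.
\medskip

\noindent{\it Notation.} Throughout, $N$ is large, $\ell=\log N$, the letters $p,q$ denote primes, and $c,C$ are positive absolute constants. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Thus $\|T\|_1=\max_{\|O\|\le1}\langle T,O\rangle$.

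\section{Correlation and concentration inequalities}

Two standard Gaussian vectors $\xi,\eta$ are {\it $r$-correlated} if $\eta=r\xi+\sqrt{1-r^2}\,\zeta$, with $\zeta$ an independent copy of $\xi$. Gebelein's inequality \cite{G} bounds the correlation of a function of $\xi$ with a function of $\eta$ by $r$. We need a matrix version for gradients. The polar decomposition shows that, for operators $A,B$ on a common finite-dimensional domain,
\begin{equation}\label{polar}
\|AB^*\|_1=\|(A^*A)^{1/2}(B^*B)^{1/2}\|_1 .
\end{equation}
This quantity is known as the fidelity of $A^*A$ and $B^*B$, see Uhlmann \cite{U}.

\begin{lemma}\label{geb} Let $\xi,\eta$ be $r$-correlated in $\R^d$, $0\le r\le1$. Let $f_q,h_q$ be finitely many even, Lipschitz, $C^1$ functions on $\R^d$, and put
$$\bar S_1=\sum_q\E\,\nabla f_q(\xi)\nabla f_q(\xi)^*,\qquad \bar S_2=\sum_q\E\,\nabla h_q(\eta)\nabla h_q(\eta)^*,$$
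$$\bar T=\sum_q\E\,\nabla f_q(\xi)\nabla h_q(\eta)^*.$$
Then $\|\bar T\|_1\le r\,\|\bar S_1^{1/2}\bar S_2^{1/2}\|_1$.
\end{lemma}

\begin{proof} Let $f_{q,j},h_{q,j}\in(\R^d)^{\otimes j}$ be the symmetric kernels of the Wiener chaos expansions of $f_q,h_q$, multiplied by $j\sqrt{(j-1)!}$. By evenness they vanish for $j=1$. Hence
$$\bar T_{\alpha\beta}=\sum_q\sum_{j\ge2}r^{j-1}\langle f_{q,j}(\alpha,\cdot),h_{q,j}(\beta,\cdot)\rangle .$$
Let $\mathcal H=\bigoplus_q\bigoplus_{j\ge2}(\R^d)^{\otimes(j-1)}$. Define $\mathcal U,\mathcal V:\R^d\to\mathcal H$ by $\mathcal Ue_\alpha=(f_{q,j}(\alpha,\cdot))_{q,j}$ and $\mathcal Ve_\alpha=(h_{q,j}(\alpha,\cdot))_{q,j}$. The same expansion gives $\mathcal U^*\mathcal U=\bar S_1$ and $\mathcal V^*\mathcal V=\bar S_2$.

Let $\|O\|\le1$, and let $O_i$ denote the action of $O$ on the $i$-th factor of a tensor. Since the kernels are symmetric and $j\ge2$,
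$$\langle\bar T,O\rangle=\sum_{q,j}r^{j-1}\langle f_{q,j},O_1h_{q,j}\rangle=\sum_{q,j}r^{j-1}\langle f_{q,j},O_2h_{q,j}\rangle=\tr(\mathcal U^*\widetilde O\,\mathcal V),$$
where $\widetilde O$ acts as $r^{j-1}O_1$ on the summand $(q,j)$ of $\mathcal H$. As $\|\widetilde O\|\le r$, the trace is at most $r\|\mathcal U\mathcal V^*\|_1$. Now apply \eqref{polar}.
\end{proof}

We also use the following known results.
\smallskip

(a) {\it Concentration} \cite[Ch.\,4--5]{BGL}. Let $\mu$ be a probability with density $e^{-\varphi}$, $\varphi$ convex, with respect to a standard Gaussian measure. Then the Poincar\'e inequality $\Var_\mu F\le\E_\mu|\nabla F|^2$ holds, and for $L$-Lipschitz $F$,
\begin{equation}\label{conc}
\log\E_\mu e^{\lambda(F-\E_\mu F)}\le\lambda^2L^2/2,\qquad\lambda\in\R.
\end{equation}

(b) {\it Covariance formula} \cite[Ch.\,2]{Cha}. Let $P_rF(y)=\E F(ry+\sqrt{1-r^2}\,\zeta)$. These operators are self-adjoint, $P_rP_{r'}=P_{rr'}$, and for $F,G$ in the Gaussian Sobolev space $W^{1,2}$,
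\begin{equation}\label{cov}
\Cov(F,G)=\int_0^1\E\langle P_\rho\nabla F,\nabla G\rangle\dd\rho .
\end{equation}

(c) {\it Chen's convexity theorem} \cite[Th.\,1]{Che}. If $F$ is a convex Lipschitz function of a standard Gaussian vector, then $\lambda^{-1}\log\E e^{\lambda F}$, extended by $\E F$ at $0$, is convex on $\R$. Taking slopes of chords through $0$, we see that
\begin{equation}\label{chen}
\lambda^{-2}\log\E e^{-\lambda(F-\E F)}\ \hbox{ is non-increasing for $\lambda>0$, and }\le\tfrac12\Var F.
\end{equation}

(d) {\it Powers--St\o rmer inequality} \cite[Lemma 4.1]{PoS}. For positive semi-definite matrices, $\|S^{1/2}-\bar S^{1/2}\|_2^2\le\|S-\bar S\|_1$.
\smallskip

(e) {\it One-sided G\"artner--Ellis theorem} \cite{PS}. Let $b_N\to\infty$. Suppose that $b_N^{-1}\log\E e^{sb_NZ_N}\to L(s)$ for all $s>0$, with $L$ finite, differentiable and strictly convex. If $u_N\to u=L'(s_0)$ for some $s_0>0$, then $b_N^{-1}\log\P\{Z_N\ge u_N\}\to L(s_0)-s_0u$.

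\section{Proof of Theorem \ref{key}}

We attach matrices $A,B$ to two smoothed gradients of $F$, taken at $r$-correlated points. Each $n\in\cE$ has two large prime factors, and this gives $\|AB^*\|_1\le\|A^*B\|_1$. The sign symmetries give the opposite inequality with a factor $r<1$, up to a small error. Both norms must therefore be small.

\subsection{Intermediate results} Extend $a\in\C^\cE$ by $a_n=0$ for $n\notin\cE$. The {\it matrix of $a$} is the real matrix $A$ whose rows, indexed by the large primes $q\le N$, are
$$A_q=(a_{qk})_{k\le N}\in\C^N=\R^{2N}.$$

\begin{lemma}\label{swap} Let $A,B$ be the matrices of $a,b\in\C^\cE$. Then
$$|\langle a,b\rangle|\le\|A^*B\|_1,\qquad\|AB^*\|_1\le\|A^*B\|_1.$$
\end{lemma}

\begin{proof} For any contraction $O'$ of $\R^{2N}$ we have
\begin{equation}\label{dual}
\Big|\sum_p\langle A_p,O'B_p\rangle\Big|=|\langle A^*B,O'\rangle|\le\|A^*B\|_1.
\end{equation}
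Each $n\in\cE$ occurs in exactly $\omega(n)$ rows. So the first claim follows by taking for $O'$ the multiplication of the $k$-th coordinate by $1/(\omega(k)+1)$.

The second claim is a form of the monotonicity of fidelity. For $v\in\C^N$, $q$ large and $m\ge1$, put $(\iota v)_{q,m}=v_{qm}/\sqrt{\omega(m)+1}$, with $v_k=0$ for $k>N$. The map $\iota$ is a contraction, because $\omega(k/q)+1\ge\omega(k)$.

We have $(AB^*)_{qq'}=\sum_k\langle a_{qk},b_{q'k}\rangle$. Any $k$ which contributes has $\omega(k)\ge1$ and is not divisible by the square of a large prime. It can thus be written in exactly $\omega(k)$ ways as $pm$ with $p$ large, and then $\omega(m)+1=\omega(k)$. Hence, if $\|O\|\le1$,
\begin{align*}
\langle AB^*,O\rangle&=\sum_{p}\sum_m\sum_{q,q'}O_{qq'}\frac{\langle a_{pqm},b_{pq'm}\rangle}{\omega(m)+1}\\
&=\sum_p\langle\iota A_p,(O\otimes{\rm Id})\,\iota B_p\rangle .
\end{align*}
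Apply \eqref{dual} with $O'=\iota^*(O\otimes{\rm Id})\iota$.
\end{proof}

\begin{lemma}\label{nuc} If $a\in\cC$, its matrix satisfies $\|A\|_1\le C\sqrt N\ell^2$.
\end{lemma}

\begin{proof} By convexity we may assume that $a_n=z(n)$ on $\cE$, with $z$ completely multiplicative and $|z|\le1$. Put
$$J_{qk}={\bf 1}\{qk\le N\},\qquad J'_{qk}={\bf 1}\{qk\le N,\ q\mid k\}.$$
We have $qk\in\cE$ exactly when $(J-J')_{qk}=1$, $\omega(k)\ge1$, and $k$ is not divisible by the square of a large prime. So the complex matrix $(a_{qk})$ is $J-J'$ multiplied on both sides by diagonal contractions. Separating real and imaginary parts gives $\|A\|_1\le2\|J\|_1+2\|J'\|_1$. Row $q$ of $J'$ has Euclidean norm at most $\sqrt N/q$, whence $\|J'\|_1\le\sqrt N\ell$.

For $J$ we use the Rademacher--Menshov splitting. The binary expansion of $\lfloor N/q\rfloor$ divides the integers of $[1,N/q]$ into dyadic intervals $(j2^i,(j+1)2^i]$, at most one of each length. For a dyadic interval $H$, let $Q_H$ be the set of those $q$ which use $H$. Then $J$ is the sum of the indicators of the rectangles $Q_H\times H$. On each rectangle $qk\le N$, so
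$$\|J\|_1\le\sum_H\sqrt{\#Q_H\,\#H}\le\sqrt N\sum_H\Big(\sum_{q\in Q_H}\frac1q\Big)^{1/2}\Big(\sum_{k\in H}\frac1k\Big)^{1/2}.$$
For a fixed length, the intervals $H\subset[1,N]$ are disjoint, and so are the sets $Q_H$. By the Cauchy--Schwarz inequality, each of the $O(\ell)$ lengths contributes $O(\sqrt N\ell)$.
\end{proof}

\subsection{Proof of Theorem \ref{key}} We may assume that $\lambda\ne0$. For $0<r<1$ put
$$f=\frac1rP_rF,\qquad h=\frac1{\lambda r}\log P_re^{\lambda F}.$$
These functions are smooth and inherit the symmetries of $F$. Their gradients are weighted averages of $\nabla F$, and so lie in $\cC$. Let $\xi,\eta$ be $r$-correlated in $\C^\cE$, and set
$$a=\nabla f(\xi),\qquad b=\nabla h(\eta),\qquad D=\frac{P_re^{\lambda F}(\eta)}{\E e^{\lambda F}},\qquad\Et\varphi=\E(D\varphi).$$
Note that $\E D=1$. In \eqref{cov}, take $G=e^{\lambda F}$ and $\rho=r^3$, and move one factor $P_r$ onto $\nabla G$. This gives
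\begin{equation}\label{der}
\frac{{\rm d}}{{\rm d}\lambda}\log\E e^{\lambda(F-\E F)}=\lambda\int_0^1\Et\langle a,b\rangle\,3r^2\dd r .
\end{equation}
We shall prove that
\begin{equation}\label{goal}
\Et|\langle a,b\rangle|\le CN\ell^{-2},\qquad 0<r\le1-\ell^{-2}.
\end{equation}
Since $|\langle a,b\rangle|\le N$ for the remaining $r$, the derivative \eqref{der} is then $O(|\lambda|N\ell^{-2})$. The assumption on $Y$ persists when $|\lambda|$ decreases, so the theorem follows by integration. The variance bound is obtained by letting $\lambda\to0$.

Fix $r$ as in \eqref{goal}. Put $R=\ell+|\lambda|\sqrt N$ and $\delta=\ell^{-48}$, so that $R\le\delta\sqrt Y$.
\medskip

{\it Step 1: second derivatives.} We claim that, for every real coordinate $i$,
\begin{equation}\label{hess}
|\nabla\partial_if|\le R,\qquad|\nabla\partial_ih|\le R.
\end{equation}
Fix a point $y$ and a unit vector $e$. Let $\nu$ be the law of $\zeta$ reweighted proportionally to $\exp\{\lambda F(ry+\sqrt{1-r^2}\zeta)\}$. Differentiating the Gaussian kernel, we get
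$$\partial_e\partial_ih(y)=\frac r{\sqrt{1-r^2}}\Cov_\nu\big(\partial_iF(ry+\sqrt{1-r^2}\zeta),\langle\zeta,e\rangle\big).$$
Let $m^2=\E_\nu\langle\zeta,e\rangle^2$ and $\beta=|\lambda|\sqrt{(1-r^2)N}$. Since $|\nabla F|\le\sqrt N$, integration by parts gives $m^2\le1+\beta m$, so $m\le1+\beta$. As $|\partial_iF|\le1$, we obtain $|\partial_e\partial_ih|\le(1+\beta)/\sqrt{1-r^2}\le R$. The argument for $f$ is the same, without reweighting.
\medskip

{\it Step 2: resampling the multiples of one prime.} Let $q$ be large and let $\varphi$ be a function of $(\xi,\eta)$. Write $\varphi^{(q)}$ for its value after the pairs $(\xi_n,\eta_n)$ with $q\mid n$ are replaced by independent copies. Let $\E_q$ integrate over these pairs and their copies, under the Gaussian law. The operators $\E_q$ commute.

At most $2N/Y$ real coordinates of $\xi$ are resampled. By Poincar\'e's inequality, \eqref{hess} and the symmetry of the Hessian,
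\begin{equation}\label{res}
\E_q|a-a^{(q)}|^2\le4N\delta^2,\qquad\E_q|b-b^{(q)}|^2\le4N\delta^2 .
\end{equation}
Next, $\nabla\log D=\lambda rb$, and the part of this gradient in the resampled coordinates has norm at most $|\lambda|\sqrt{N/Y}\le\delta$. Poincar\'e's inequality applied to $\sqrt D$ yields
$$\E|D-\E_qD|\le2\Big(\E\big|\sqrt D-\sqrt{D^{(q)}}\big|^2\Big)^{1/2}\le2\delta .$$
Therefore, for bounded real $\varphi$,
\begin{equation}\label{tv}
|\Et\varphi-\Et\E_q\varphi|\le2\delta\sup|\varphi| .
\end{equation}

{\it Step 3: self-averaging in Hilbert--Schmidt norm.} Let $A,B$ be the matrices of $a,b$, and let $v_q=(A_q,B_q)\in\R^{4N}$. We have $|v_q|^2\le d_q:=2N/q$ and $\sum_qd_q\le d:=2N\ell$. Put
$$\Phi_q=v_qv_q^*,\qquad\Sigma=\sum_q\Phi_q,\qquad\bar\Sigma=\sum_q\E_q\Phi_q,\qquad\Delta=\Sigma-\bar\Sigma .$$
Note that $\|\Delta\|_2\le2d$.

Fix $q$, and for large $p$ let $\chi_p=\|(1-\E_q)\Phi_p\|_2\le2d_p$. We have
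$$\|\Phi_p-\Phi_p^{(q)}\|_2\le2\sqrt{d_p}\,|v_p-v_p^{(q)}|.$$
Since $\omega(n)\le\ell$, we also have
$$\sum_p|v_p-v_p^{(q)}|^2\le\ell\big(|a-a^{(q)}|^2+|b-b^{(q)}|^2\big).$$
By the Cauchy--Schwarz inequality and \eqref{res}, $\sum_p\E_q\chi_p\le4\delta d$ at every point. By commutation, $(1-\E_q)\Delta=\sum_p(1-\E_p)(1-\E_q)\Phi_p$. Using \eqref{tv} for $p$ and then for $q$, we get
\begin{equation}\label{one}
\Et\|(1-\E_q)\Delta\|_2\le\sum_p\Et(\chi_p+\E_p\chi_p)\le2\,\Et\sum_p\E_q\chi_p+C\delta d\le C\delta d .
\end{equation}
Now write
$$\|\Delta\|_2^2=\sum_q\langle(1-\E_q)\Phi_q,\E_q\Delta\rangle+\sum_q\langle(1-\E_q)\Phi_q,(1-\E_q)\Delta\rangle .$$
The $q$-th term of the first sum is bounded by $4d_qd$ and is annihilated by $\E_q$. By \eqref{tv}, its $\Et$-mean is $O(\delta d_qd)$. By \eqref{one}, the same is true of the $q$-th term of the second sum. Thus
\begin{equation}\label{hs}
\Et\|\Delta\|_2^2\le C\delta d^2 .
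\end{equation}

{\it Step 4: self-averaging in trace norm.} Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Delta$, and $\tau_1\ge\tau_2\ge\cdots$ those of $\Sigma^{1/2}$. The non-zero $\tau_j$ are the non-zero singular values of the block matrix $(A\ B)$, so $\sum\tau_j\le C\sqrt N\ell^2$ by Lemma \ref{nuc}.

As $\bar\Sigma$ is positive semi-definite, $\mu_j\le\tau_j^2$. Also $\mu_j\le\|\Delta\|_2$, and hence $\mu_j^+\le\|\Delta\|_2^{1/2}\tau_j$. Moreover $\|\Delta\|_1=2\sum\mu_j^+-\tr\Delta$, and $|\Et\tr\Delta|\le2\delta d$ by \eqref{tv}. With \eqref{hs}, this gives
\begin{equation}\label{trace}
\Et\|\Delta\|_1\le C\sqrt N\ell^2(\delta d^2)^{1/4}+2\delta d\le CN\ell^{-9}.
\end{equation}

{\it Step 5: conclusion.} Write
$$\Sigma=\begin{pmatrix}S_1&T\\T^*&S_2\end{pmatrix},\qquad\bar\Sigma=\begin{pmatrix}\bar S_1&\bar T\\\bar T^*&\bar S_2\end{pmatrix},$$
so that $S_1=A^*A$, $S_2=B^*B$ and $T=A^*B$. Each block of $\Delta$ has trace norm at most $\|\Delta\|_1$.

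Fix $(\xi,\eta)$. Let $f_q$ be $f$ regarded as a function of the coordinates indexed by $qk$, $k\le N$, the others being frozen at their values in $\xi$. Coordinates with $qk\notin\cE$ are dummy variables. Define $h_q$ likewise from $h$ and $\eta$. These are even functions on $\R^{2N}$, with gradients $A_q$ and $B_q$. Lemma \ref{geb} therefore gives $\|\bar T\|_1\le r\|\bar S_1^{1/2}\bar S_2^{1/2}\|_1$ at every point.

The matrices $S_i,\bar S_i$ have trace at most $d$. By the Powers--St\o rmer inequality and the bound $\|PQ\|_1\le\|P\|_2\|Q\|_2$,
$$\|\bar S_1^{1/2}\bar S_2^{1/2}\|_1\le\|S_1^{1/2}S_2^{1/2}\|_1+2\sqrt{d\|\Delta\|_1}.$$
By \eqref{polar} and Lemma \ref{swap}, $\|S_1^{1/2}S_2^{1/2}\|_1=\|AB^*\|_1\le\|T\|_1$. Altogether,
$$\|T\|_1\le r\|T\|_1+2\sqrt{d\|\Delta\|_1}+\|\Delta\|_1 .$$
By \eqref{trace}, $(1-r)\Et\|T\|_1\le CN\ell^{-4}$. Since $|\langle a,b\rangle|\le\|T\|_1$ and $1-r\ge\ell^{-2}$, this proves \eqref{goal}.\qed

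\section{Proof of Theorem \ref{upper}}

\subsection{Intermediate results} Let $\T$ be the unit circle. By Kronecker's theorem, as in Bohr's classical reduction,
\begin{equation}\label{bohr}
M_N=\max_z\ \Re\sum_{n\le N}\gamma_n\overline{z(n)},
\end{equation}
where $z$ runs over the completely multiplicative functions with values in $\T$. For each such $z$, the {\it rotation} $(\gamma_n)\mapsto(z(n)\gamma_n)$ preserves both $M_N$ and the Gaussian law.

\begin{proposition}\label{mgf} For every real $\lambda$,
$$\log\E e^{\lambda(M_N-\E M_N)}\le C\lambda^2s_N^2\log(\ell+\lambda^2N).$$
\end{proposition}

\begin{proof} Take $Y=\ell^{100}(1+\lambda^2N)$, and let $F$ be the conditional expectation of $M_N$ given $(\gamma_n)_{n\in\cE}$. By \eqref{bohr}, adding $u\in\C^\cE$ to the coefficients increases $M_N$, and hence $F$, by at most $\max_{v\in\cC}\langle u,v\rangle$. So $\nabla F\in\cC$ almost everywhere. The rotation with $z(q)=-1$ and $z(p)=1$ for $p\ne q$ gives the sign symmetry. Thus $F$ is admissible.

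In the remaining coefficients, $M_N$ is Lipschitz with constant $(N-\#\cE)^{1/2}$. Applying \eqref{conc} conditionally, and then Theorem \ref{key}, we get
$$\log\E e^{\lambda(M_N-\E M_N)}\le\tfrac12\lambda^2(N-\#\cE)+C\lambda^2N\ell^{-2}.$$
It remains to check that $N-\#\cE\le CN\ell^{-1}\log Y$.

At most $2N/Y$ integers $n\le N$ are divisible by the square of a large prime. Write $n=mj$, where $m=m(n)$ has no large prime factor and $j$ has only large ones. Since
$$\sum_{n\le N}\log m(n)\le N\sum_{p\le Y}\frac{\log p}{p-1}\le CN\log Y,$$
we have $m>\sqrt N$ for at most $CN\ell^{-1}\log Y$ integers $n$. Finally, the number of $n$ with $m\le\sqrt N$ and $j$ equal to $1$ or to a prime is at most
$$\sum_m\big(1+\pi(N/m)\big)\le C\frac N\ell\prod_{p\le Y}\Big(1-\frac1p\Big)^{-1}\le C\frac N\ell\log Y.\qedhere$$
\end{proof}

Next we fix the phases of the small primes. Let $2\le K\le\sqrt N$, let $\mathcal P$ be the set of primes in $(N/K,N]$, and put $k_p=\lfloor N/p\rfloor$. Regard $w\in\T^{\pi(K)}$ as a completely multiplicative function on the integers with no prime factor above $K$. Define
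$$U(w)=\sum_{p\in\mathcal P}\Big|\sum_{m\le k_p}\gamma_{pm}\overline{w(m)}\Big|,\qquad G(w)=\max_z\ \Re\mathop{{\sum}'}_{n\le N}\gamma_n\overline{z(n)} .$$
Here the maximum is over the $z$ which extend $w$, and $\sum'$ is restricted to the $n$ with no prime factor in $\mathcal P$.

An integer $n\le N$ has at most one prime factor in $\mathcal P$, counted with multiplicity, and $k_p<K$ for $p\in\mathcal P$. Optimizing over these $z(p)$ in \eqref{bohr} gives
\begin{equation}\label{split}
M_N=\max_w\big(U(w)+G(w)\big).
\end{equation}
The processes $U$ and $G$ depend on disjoint sets of coefficients. Each of $U(w)$, $G(w)$ and $U(w)+G(w)$ is a convex $\sqrt N$-Lipschitz function of $\gamma$, and by rotation its law does not depend on $w$.

\begin{lemma}\label{net} Let $\mu$ be a probability on $\C^N$ as in {\rm(a)}, with $\varphi$ even. Let $V(w)$, $w\in\T^k$, be $\sqrt N$-Lipschitz functions of $\gamma$ with a common $\mu$-mean $m$. Assume that
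$$|V(w)-V(w')|\le2\ell\,\|w-w'\|_\infty\sum_{n\le N}|\gamma_n|.$$
Then $\E_\mu\max_wV(w)\le m+C\sqrt{kN\ell}$.
\end{lemma}

\begin{proof} Take a $1/N$-net of $\T^k$ with at most $(7N)^k$ points. By \eqref{conc}, the expected maximum over the net is at most $m+\sqrt{2Nk\log(7N)}$. The measure $\mu$ is centered, so $\E_\mu|\gamma_n|^2\le2$ by Poincar\'e's inequality. Passing from the net to the torus therefore costs at most $4\ell$.
\end{proof}

An integer $n\le N$ has at most $2\ell$ prime factors, counted with multiplicity. So the continuity assumption holds for $U$, for $U+G$, and for the linear forms defining $G$, which are indexed by $\T^{\pi(N/K)}$. Consequently, for every $w$,
\begin{equation}\label{cost}
0\le\E M_N-\E\big(U(w)+G(w)\big)\le C\sqrt{KN\ell}=Cs_N\ell\sqrt K,
\end{equation}
\begin{equation}\label{smooth}
0\le\E G(w)\le\E\max_{w'}G(w')\le CN\sqrt{\ell/K}.
\end{equation}

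\subsection{Proof of Theorem \ref{upper}} For the upper bound, take $\lambda=c_0x/(s_N\log x)$ with $0<c_0\le1$. Then $\ell+\lambda^2N\le x^3$. By Proposition \ref{mgf} and Markov's inequality, the probability is at most $\exp\{-(c_0-Cc_0^2)x^2/\log x\}$. It suffices to choose $c_0$ small.

For the lower bound, take $K=x$ and $w=1$. As $x\ge\ell^2$, the bound in \eqref{cost} is at most $Cxs_N$. By Chebyshev's inequality, $G(1)\ge\E G(1)-xs_N$ with probability at least $1/2$. In view of \eqref{split} and independence, it is enough to bound $\P\{Z\ge C_0xs_N\}$ from below, where $Z=U(1)-\E U(1)$ and $C_0$ is a suitable absolute constant.

The variable $U(1)$ has the law of $\sum_{p\in\mathcal P}\sqrt{k_p}\,|\gamma_p|$. The function $s^{-2}\log\E e^{s(|\gamma_1|-\E|\gamma_1|)}$ is positive and continuous for $s>0$, with positive limits at $0$ and $\infty$. With $v=\sum_{p\in\mathcal P}k_p$, it follows from this and \eqref{conc} that
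$$c_1\lambda^2v\le\log\E e^{\lambda Z}\le\lambda^2v/2,\qquad\lambda>0,$$
for an absolute constant $c_1>0$. By Mertens' estimate,
$$N\ge v\ge\frac N{2\ell}\sum_{p\in\mathcal P}\frac{\log p}p\ge cs_N^2\log x .$$
Take $\lambda=2C_0xs_N/(c_1v)$. Then $cx^2/\ell\le\lambda^2v\le Cx^2/\log x$, and in particular $\lambda^2v$ is large. So the inequality $e^{\lambda Z}\ge\frac12\E e^{\lambda Z}$ implies $Z\ge c_1\lambda v/2=C_0xs_N$. By the Paley--Zygmund inequality, it holds with probability at least
$$\frac{(\E e^{\lambda Z})^2}{4\,\E e^{2\lambda Z}}\ge\frac14e^{-2\lambda^2v}\ge e^{-Cx^2/\log x}.$$
This completes the proof.\qed

\section{Proofs of Theorems \ref{lower} and \ref{var}}

\subsection{Intermediate results} By the Kronecker--Weyl theorem, $W_k$ is the Haar average of $|\sum_{m\le k}\gamma_m\overline{w(m)}|$. It is a norm on $\C^k$, and it is $1$-Lipschitz by Parseval's identity. Hence $\Lambda_k(s)=\log\E e^{-s(W_k-\E W_k)}$ satisfies $0\le\Lambda_k(s)\le s^2/2$. Further, $\Lambda_k'$ increases strictly from $0$ to $\E W_k$ on $[0,\infty)$.

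By dominated convergence, $\Lambda$ is differentiable, $\Lambda'$ increases strictly from $0$ to $\kappa$, and $\Lambda(s)\sim\sigma^2s^2/2$ as $s\to0$. It follows that $I$ is positive, finite and continuous on $(0,\kappa)$, and that
\begin{equation}\label{Izero}
I(u)\sim u^2/(2\sigma^2),\qquad u\to0.
\end{equation}

From now on $K=Y=2\ell^{100}$. Let $\bar U$ and $\bar G$ be the Haar averages of $U(w)$ and $G(w)$. They are independent, and $M_N\ge\bar U+\bar G$ by \eqref{split}. The variable $\bar U$ is a sum of independent copies of the $W_{k_p}$, $p\in\mathcal P$.

By the prime number theorem, $\#\{p\in\mathcal P:k_p=k\}\sim s_N^2/(k(k+1))$ for each fixed $k$. Also $\#\{p\in\mathcal P:k_p\ge k\}\le Cs_N^2/k$ for all $k$. Therefore $\E\bar U\sim\kappa s_N^2$, and
\begin{equation}\label{Ubar}
\log\E e^{-\lambda(\bar U-\E\bar U)}=s_N^2\big(\Lambda(\lambda)+o(1)\lambda^2\big),
\end{equation}
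where the $o(1)$ is uniform in $\lambda>0$. By \eqref{cost} and \eqref{smooth},
\begin{equation}\label{mean}
\E M_N=\E\bar U+o(s_N^2)\sim\kappa s_N^2 .
\end{equation}

\begin{lemma}\label{Gbar} We have $\Var\bar G\le CN\ell^{-2}$.
\end{lemma}

\begin{proof} Restricting a sum to $\sum'$ amounts to putting $z(p)=0$ for $p\in\mathcal P$, which is allowed in the definition of $\cC$. Each $G(w)$ is invariant under the rotations which involve only large primes. As in Proposition \ref{mgf}, the conditional expectation of $\bar G$ given $(\gamma_n)_{n\in\cE}$ is therefore admissible. By Theorem \ref{key}, its variance is at most $CN\ell^{-2}$.

It remains to bound the conditional variance. Let $n\notin\cE$ occur in $\sum'$, and write $n=mj$ as before. Then $j$ is $1$, or a prime at most $N/K$, or a multiple of the square of a large prime. So $j$ belongs to a set $\mathcal J$ with at most $4N/K$ elements. If these coefficients $\gamma_n$ are changed by amounts $u_n$, then $\bar G$ changes by at most
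$$\sum_{j\in\mathcal J}\int\Big|\sum_mu_{mj}\overline{w(m)}\Big|\dd w\le\sum_{j\in\mathcal J}\Big(\sum_m|u_{mj}|^2\Big)^{1/2}\le\sqrt{4N/K}\,|u|,$$
by Parseval's identity. By Poincar\'e's inequality, the conditional variance is at most $4N/K$.
\end{proof}

\begin{proposition}\label{psi} Put $\psi_N(\lambda)=\log\E e^{-\lambda(M_N-\E M_N)}$.

{\rm(i)} For each fixed $s>0$, we have $\psi_N(s)\sim s_N^2\Lambda(s)$.

{\rm(ii)} If $\lambda_N\to0$ and $\lambda_Ns_N\ell^{-51}\to\infty$, then $\psi_N(\lambda_N)\sim\sigma^2\lambda_N^2s_N^2/2$.
\end{proposition}

\begin{proof} We have $M_N\ge\bar U+\bar G$, and by \eqref{cost} the means differ by at most $Cs_N\ell^{51}$. The function $\bar G$ is convex, so \eqref{chen} and Lemma \ref{Gbar} give $\log\E e^{-\lambda(\bar G-\E\bar G)}\le C\lambda^2s_N^2/\ell$. By independence and \eqref{Ubar}, uniformly in $\lambda>0$,
$$\psi_N(\lambda)\le s_N^2\big(\Lambda(\lambda)+o(1)\lambda^2\big)+C\lambda s_N\ell^{51}.$$
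This is the upper bound in both claims.

For the lower bound in (i), let $\mu$ be the Gaussian law reweighted proportionally to $e^{-s\bar U}$. The function $\bar U$ is a rotation invariant semi-norm. Hence $\E_\mu U(w)=\E_\mu\bar U$ for every $w$, and Lemma \ref{net} applies to $U$ under $\mu$. The law of $G$ is not affected by the reweighting. By \eqref{split} and \eqref{smooth},
$$\E_\mu(M_N-\bar U)\le C\sqrt{KN\ell}+CN\sqrt{\ell/K}=o(s_N^2).$$
Jensen's inequality now gives
$$\E e^{-sM_N}=\E e^{-s\bar U}\cdot\E_\mu e^{-s(M_N-\bar U)}\ge e^{-o(s_N^2)}\,\E e^{-s\bar U}.$$
Together with \eqref{Ubar} and \eqref{mean}, this proves (i).

For the lower bound in (ii), apply \eqref{chen} to the convex function $M_N$. For each fixed $s>0$,
$$\liminf_{N\to\infty}\frac{\psi_N(\lambda_N)}{\lambda_N^2s_N^2}\ge\lim_{N\to\infty}\frac{\psi_N(s)}{s^2s_N^2}=\frac{\Lambda(s)}{s^2}.$$
It remains to let $s\to0$.
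\end{proof}

\subsection{Proof of Theorem \ref{lower}} By passing to subsequences, it suffices to treat sequences $x=x_N$ in the stated range for which $u_N=x_N/s_N$ converges to some $u\in[0,\kappa-\varepsilon]$.

If $u>0$, apply (e) with $b_N=s_N^2$ and $Z_N=(\E M_N-M_N)/s_N^2$. By Proposition \ref{psi}(i), the limit function is $\Lambda$, and $u$ lies in the range of $\Lambda'$. The logarithm of the probability is thus equivalent to $-s_N^2I(u)$, and so to $-s_N^2I(u_N)$.

If $u=0$, take $b_N=x_N^2$ and $Z_N=(\E M_N-M_N)/(x_Ns_N)$. Since $x_N\ge\ell^{52}$, Proposition \ref{psi}(ii) gives
$$b_N^{-1}\log\E e^{sb_NZ_N}=x_N^{-2}\psi_N(su_N)\to\sigma^2s^2/2,\qquad s>0.$$
By (e), $\log\P\{Z_N\ge1\}\sim-x_N^2/(2\sigma^2)$, which is equivalent to $-s_N^2I(u_N)$ by \eqref{Izero}.

This proves the main assertion and claim (i). Claim (ii) follows from \eqref{mean} and the continuity of $I$.\qed

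\subsection{Proof of Theorem \ref{var}} For the upper bound, divide the inequality of Proposition \ref{mgf} by $\lambda^2$ and let $\lambda\to0$. For the lower bound, \eqref{chen} and Proposition \ref{psi}(i) give, for each $s>0$,
$$\liminf_{N\to\infty}\frac{\Var M_N}{s_N^2}\ge\frac{2\Lambda(s)}{s^2}.$$
The right-hand side tends to $\sigma^2$ as $s\to0$.\qed

\end{document}
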